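# Solution Selection by Inexact Dictionaries in Bilateral Tensor Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the bilateral tensor low-rank representation (BTLRR) of Ding, Zhao, Yang, Zhou, and Ng. With the clean data as its dictionary, BTLRR has a continuum of minimizers, which need not reflect the clusters. In practice the dictionary is an estimate, and we ask which minimizer its error selects. We answer with an explicit convex functional of the direction of the error. For distinct singular values, the $i$th singular direction enters the representation with weight $a_i/(a_i+b_i)$, where $a_i$ and $b_i$ measure the errors in the $i$th right and left singular vectors. For low-rank data, every noiseless minimizer is selected by some arbitrarily small error, although the error of the recovered tensor is only quadratic in that of the dictionary. When samples are plentiful, Gaussian errors select nearly a multiple of the block-diagonal shape interaction tensor. When samples are insufficient, the selected representation is zero, and for tall noisy data it vanishes exactly.

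**Key words.** bilateral tensor low-rank representation, inexact dictionary, selection principle, subspace clustering, data recovery

**MSC codes.** 62H30, 68U10, 90C31

## 1. Introduction

Low-rank representation methods recover and cluster images by expressing the data in a dictionary built from the data. Tensor low-rank representation (TLRR) [20] multiplies the dictionary on one side. To cope with insufficient samples, Ding et al. [7] extended latent low-rank representation (LatLRR) [12] to tensors and multiplied on both sides. For clean data $\mathcal X_0\in\mathbb R^{n_1\times n_2\times n_3}$, whose lateral slices are the samples, their model is

$$\min_{\mathcal Z,\mathcal L}\ \|\mathcal Z\|_*+\|\mathcal L\|_*\quad\text{s.t.}\quad \mathcal X_0=\mathcal X_0*\mathcal Z+\mathcal L*\mathcal X_0. \tag{1.1}$$

The affinity between samples is read from $\mathcal Z$.

Problem (1.1) does not determine $\mathcal Z$. If $USV^*$ is the skinny SVD of a Fourier slice of $\mathcal X_0$, the solutions in that slice are [7, Theorem 3.2], [18]

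$$Z=VWV^*,\quad L=U(I-W)U^*,\qquad W\in\mathbb W:=\{W:\ 0\preceq W\preceq I,\ WS=SW\}. \tag{1.2}$$

For independent subspaces, a scalar $W$ gives a block-diagonal representation. Other choices need not, and $W=0$ gives no affinity at all.

The model that is solved in practice [7, (3.8)] uses corrupted data $\mathcal X$ and a predenoised dictionary $\mathcal A$:

$$\min_{\mathcal Z,\mathcal L,\mathcal E}\ \|\mathcal Z\|_*+\|\mathcal L\|_*+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad \mathcal X=\mathcal A*\mathcal Z+\mathcal L*\mathcal A+\mathcal E. \tag{1.3}$$

The closed forms in [7] do not cover (1.3). This raises a natural question: *when $\mathcal A$ is close to $\mathcal X_0$ but different from it, which member of (1.2) does (1.3) return?*

We show that the direction of the error decides. Let $\mathcal A=\mathcal X_0+t\mathcal D+o(t)$ have the correct rank. Consider a Fourier slice with distinct singular values and singular vectors $u_i,v_i$, and let $D$ be the corresponding slice of $\mathcal D$. Under a null space condition on the corruptions, and for $\lambda$ above a threshold, the minimizers satisfy

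$$Z\ \longrightarrow\ \sum_i\frac{a_i}{a_i+b_i}\,v_iv_i^*,\qquad a_i=\|u_i^*D(I-VV^*)\|_2,\quad b_i=\|(I-UU^*)Dv_i\|_2 \tag{1.4}$$

as $t\downarrow0$, whenever the denominators are nonzero. The limit does not depend on $\lambda$, the corruptions, or the singular values.

Our contributions are the following.

- We prove the selection law for arbitrary spectra, including repeated singular values. If the rank is at most $\frac12\min(n_1,n_2)$, every member of (1.2) is selected by some direction (Theorem 3.3).
- We prove that BTLRR squares the dictionary error, uniformly over the tubes of the recovered tensor. The error of TLRR is in general of first order (Theorem 3.1).
- We show that Gaussian errors select a multiple of the shape interaction tensor, up to a relative mean squared error of at most $4/(n_2-r)$, where $r$ is the rank. We also give a bound for errors of finite size that needs no singular value gaps (Corollary 4.1 and Theorem 4.2).
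- For insufficient samples, we give explicit conditions under which the unique minimizer of (1.3) has $\mathcal Z=0$ (Theorem 4.3).

Taking $n_3=1$ gives the corresponding statements for LatLRR with a fixed dictionary. To our knowledge, these are also new.

Section 2 fixes notation and discusses earlier work. Section 3 presents the recovery bound and the selection law, section 4 applies them to clustering, and section 5 concludes. The proofs are in the appendices.

## 2. Notations and preliminaries

### 2.1. Notations

Tensors are real, $*$ is the tensor-tensor product, and $\top$ and $\dagger$ denote the tensor transpose and pseudoinverse, as in [7]. For matrices, $M^*$ is the conjugate transpose, $\|M\|$ is the spectral norm, and $\langle M,M'\rangle=\operatorname{Re}\operatorname{tr}(M^*M')$. We put $N=n_1n_2n_3$. The letter $c$ denotes absolute constants.

The Fourier slices $\bar{\mathcal M}^{(k)}$ are obtained by the unnormalized DFT along the third mode. The product $*$ acts on them by matrix multiplication, and

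$$\|\mathcal M\|_*=\frac1{n_3}\sum_k\|\bar{\mathcal M}^{(k)}\|_*,\qquad \|\mathcal M\|_F^2=\frac1{n_3}\sum_k\|\bar{\mathcal M}^{(k)}\|_F^2,\qquad \|\mathcal M\|=\max_k\|\bar{\mathcal M}^{(k)}\|.$$

The first and third norms are dual. When $k$ is fixed, $A,D,X_0,Z,L$ denote the slices of $\mathcal A,\mathcal D,\mathcal X_0,\mathcal Z,\mathcal L$. For a set $J$ of entries, $\mathcal M_J$ equals $\mathcal M$ on $J$ and zero elsewhere.

We use the tube norm $\|\mathcal M\|_\diamond=\max_{i,j}\|\mathcal M(i,j,:)\|_1$. Fourier inversion and Parseval's identity give

$$\|\mathcal M\|_\infty\le\|\mathcal M\|\le\sqrt{n_1n_2}\,\|\mathcal M\|_\diamond,\qquad \max_{i,j,k}|\bar{\mathcal M}^{(k)}_{ij}|\le\|\mathcal M\|_\diamond\le\sqrt{n_3}\max_{i,j,k}|\bar{\mathcal M}^{(k)}_{ij}|. \tag{2.1}$$

### 2.2. Preliminaries

Let $\mathbb M_r$ be the set of tensors whose Fourier slices all have rank $r\ge1$. This is the rank assumption of [7, Theorem 3.2]. For $\mathcal A\in\mathbb M_r$, let $\sigma(\mathcal A)$ be the smallest nonzero singular value over all slices, and let $\kappa(\mathcal A)=\|\mathcal A\|/\sigma(\mathcal A)$. Put $\Pi_1=\mathcal A*\mathcal A^\dagger$ and $\Pi_2=\mathcal A^\dagger*\mathcal A$.

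The tensors $\mathcal A*\mathcal Z+\mathcal L*\mathcal A$ form the tangent space $\mathbb T(\mathcal A)$ of $\mathbb M_r$ at $\mathcal A$. Its orthogonal projector is

$$P_{\mathbb T}\mathcal M=\mathcal M-(\mathcal I-\Pi_1)*\mathcal M*(\mathcal I-\Pi_2).$$

**Definition 2.1 (coherence).** *Let $\nu(\mathcal A)=\max\{n_1\|\Pi_1\|_\diamond,\ n_2\|\Pi_2\|_\diamond\}$. We call $\mathcal A$ $\mu$-incoherent if $\Pi_l(i,i,1)\le\mu r/n_l$ for $l=1,2$ and all $i$.*

Taking traces shows that $\nu\ge r$. Since $\mathtt{bcirc}(\Pi_l)$ is positive semidefinite, $\mu$-incoherence implies $\nu\le\mu rn_3$.

**Definition 2.2 (margin).** *For a set $\Omega$ of entries, let*

$$\gamma(\mathcal A,\Omega)=\min\{\|\mathcal H_{\Omega^c}\|_1-\|\mathcal H_\Omega\|_1:\ \mathcal H\in\mathbb T(\mathcal A),\ \|\mathcal H\|_1=1\}.$$

The condition $\gamma>0$ is a null space property in the sense of compressed sensing [4]. The projectors depend continuously on $\mathcal A\in\mathbb M_r$, and so do $\sigma$, $\nu$, and $\gamma$. A standard argument, recalled in Appendix A, shows that random supports have a good margin.

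**Lemma 2.3.** *Fix a $\mu$-incoherent $\mathcal A\in\mathbb M_r$. Let $\Omega$ contain each entry independently with probability $p<1/2$. Then $\gamma(\mathcal A,\Omega)\ge(1-2p)/2$ with probability at least*

$$1-2N\exp\Big(-\frac{(1-2p)^2\min(n_1,n_2)}{256\,\mu r}\Big).$$

Relative to a matrix with skinny SVD $USV^*$, we define the three *blocks* of a matrix $D$ by

$$C=U^*DV,\qquad B_1=U^*D(I-VV^*),\qquad B_2=(I-UU^*)DV. \tag{2.2}$$

**Definition 2.4 (balanced error).** *A tensor $\mathcal D$ is $(a,b,\eta)$-balanced at $\mathcal A\in\mathbb M_r$ if, in every Fourier slice, its blocks relative to $A$ have the following properties. The $r$ singular values of $B_1$ lie in $[(1-\eta)a,(1+\eta)a]$, those of $B_2$ lie in $[(1-\eta)b,(1+\eta)b]$, and $\|C\|\le\eta(a+b)$.*

For example, let $\mathcal G$ have i.i.d. $\mathcal N(0,1)$ entries, and let $d$ be the smallest nonzero number among $n_1-r$ and $n_2-r$. By the usual singular value estimates for Gaussian matrices [17], for $u\ge1$ the tensor $\mathcal G$ is balanced at a fixed $\mathcal A$ with probability at least $1-e^{-u}$, where

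$$a=\sqrt{n_3(n_2-r)},\qquad b=\sqrt{n_3(n_1-r)},\qquad \eta=c\sqrt{(r+\log n_3+u)/d}. \tag{2.3}$$

### 2.3. Related works

**2.3.1. Matrix-based methods.** Zhang, Lin, and Zhang [18] found the solution set (1.2) for LatLRR and argued that its nonuniqueness calls the reported experiments into question. Zhang et al. [19] then proposed choosing the sparsest solution by a second optimization. We study the choice that the model makes by itself.

For unilateral representation, Liu and Li [11] proved exact and stable recovery with a fixed dictionary. Both results assume that the column space of the dictionary contains that of the clean data. A generic dictionary error violates this assumption.

Fitting on a tangent space is a Gauss–Newton step, so a second-order gain is familiar in principle [21]. With outliers, Vaknin Laufer and Nadler [16] proved a linear rate for a trimmed Gauss–Newton method. Charisopoulos et al. [3] obtained quadratic convergence of the prox-linear method under a sharpness condition, which they verified in rank one for their $\ell_1$ formulation of robust PCA. Gong, Lai, and Ma [8] used an $\ell_1$ bound on the tangent space, of the kind in Definition 2.2, to certify optimality in factorized robust PCA. Theorem 3.1 shows that the unmodified model (1.3) has the second-order gain, and that it has it in a uniform norm.

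Selecting a minimizer through the next term in an expansion of the objective is a classical idea [2]. We compute that term using the variational formula for the nuclear norm; see, e.g., [1].

**2.3.2. Tensor-based methods.** Lu et al. [13] developed tensor robust PCA (TRPCA) with the nuclear norm used here, building on the tensor product of Kilmer and Martin [9]. Zhou et al. [20] showed that noiseless TLRR has the unique solution $\mathcal X_0^\dagger*\mathcal X_0$, the tensor form of the shape interaction matrix [6]. Ding et al. [7] analyzed BTLRR with the dictionaries $\mathcal X_0$ and $\mathcal X-\mathcal E$. In both cases the dictionary equals the represented tensor, and the whole family (1.2) remains optimal.

## 3. BTLRR with an inexact dictionary

In this section, $\mathcal X=\mathcal X_0+\mathcal E_0$, where $\mathcal X_0\in\mathbb M_r$ and $\mathcal E_0$ is an arbitrary tensor supported on $\Omega$. For a minimizer $(\hat{\mathcal Z},\hat{\mathcal L},\hat{\mathcal E})$ of (1.3), the recovered tensor is $\hat{\mathcal X}=\mathcal X-\hat{\mathcal E}$.

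### 3.1. The recovered tensor

**Theorem 3.1.** *Let $\mathcal A\in\mathbb M_r$, and write $\sigma=\sigma(\mathcal A)$, $\nu=\nu(\mathcal A)$, $\gamma=\gamma(\mathcal A,\Omega)$, and $\delta=\|\mathcal A-\mathcal X_0\|_\diamond$. Assume that*

$$\gamma>0,\qquad \lambda\ge\frac4{\gamma\sigma},\qquad \sqrt{n_1n_2}\,\delta\le\frac\sigma2.$$

*Then every minimizer of (1.3) satisfies*

$$\|\hat{\mathcal X}-\mathcal X_0\|_\diamond\le\Gamma\delta^2,\qquad \Gamma=\frac{1400\,\nu^4\sqrt N}{\gamma^2\sigma}.$$

Appendix B contains the proof.

*Remark 3.2.* If the entries of $\mathcal A$ have mean square one, then $\sqrt N/\sigma\le\kappa\sqrt r$. Thus $\Gamma$ is bounded in terms of $\nu,\gamma,\kappa,r$ alone. The scale $\lambda=1/\sqrt{\max(n_1,n_2)n_3}$ used in [7] is then admissible once $\min(n_1,n_2)\ge16\kappa^2r/\gamma^2$.

The exponent two is optimal. Indeed, $\hat{\mathcal X}\in\mathbb T(\mathcal A)$. For $\mathcal A=\mathcal X_0+t\mathcal D+o(t)$, formula (B.3) shows that the component of $\mathcal X_0$ normal to this space has slices $t^2B_2S^{-1}B_1+o(t^2)$. In contrast, any TLRR output $\mathcal A*\mathcal Z$ has Frobenius error at least $\|(\mathcal I-\Pi_1)*\mathcal X_0\|_F$. This is of order $t$ as soon as $B_2\ne0$ in one slice.

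### 3.2. The selection law

For $H\succeq0$, define

$$q(H,M)=\sup_\Theta\ \{2\langle\Theta,M\rangle-\langle\Theta,H\Theta\rangle\}. \tag{3.1}$$

This equals $\operatorname{tr}(M^*H^\dagger M)$ if the range of $M$ lies in that of $H$, and $+\infty$ otherwise.

Fix a slice $X_0=USV^*$. Let $\operatorname{sk}$ be the orthogonal projector onto the skew-Hermitian matrices that commute with $S$. With the blocks (2.2) of $D$, define on $\mathbb W$ the convex functional

$$\Phi(W)=q(W,S^{-1}B_1)+q(I-W,S^{-1}B_2^*)+\big\|S^{-1}\operatorname{sk}\big(CW+(I-W)C\big)\big\|_F^2. \tag{3.2}$$

**Theorem 3.3.** *Assume that $\gamma_0=\gamma(\mathcal X_0,\Omega)>0$ and $\lambda>4/(\gamma_0\sigma(\mathcal X_0))$. Let $\mathcal A_t=\mathcal X_0+t\mathcal D+o(t)$ belong to $\mathbb M_r$, and let $(\mathcal Z_t,\mathcal L_t,\mathcal E_t)$ be any minimizer of (1.3) with dictionary $\mathcal A_t$. The following hold as $t\downarrow0$.*

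(i) *In each Fourier slice, $(Z_t,L_t)$ is bounded. Each of its limit points equals $(VWV^*,U(I-W)U^*)$ for a minimizer $W$ of $\Phi$ on $\mathbb W$.*

(ii) *If the diagonal entries of $S$ are distinct and $a_i+b_i>0$ for all $i$, with $a_i,b_i$ as in (1.4), then the minimizer is unique:*

$$W=\operatorname{diag}\Big(\frac{a_1}{a_1+b_1},\dots,\frac{a_r}{a_r+b_r}\Big).$$

(iii) *If $2r\le\min(n_1,n_2)$, then for every solution $(\mathcal Z^\star,\mathcal L^\star)$ of (1.1) there is a family $\mathcal A_t$ as above for which all minimizers satisfy $(\mathcal Z_t,\mathcal L_t)\to(\mathcal Z^\star,\mathcal L^\star)$.*

Appendix C contains the proof. The margin is required only at $\mathcal X_0$, so the dictionaries may depend on the corruptions in any way.

### 3.3. Interpretation of the selection law

Only $\mathcal Z$ can correct the row space of the dictionary, and only $\mathcal L$ can correct its column space. Appending a small orthogonal correction of size $s$ to a singular direction of weight $w$ raises the nuclear norm by $\sqrt{w^2+s^2}-w\approx s^2/(2w)$. Each side therefore benefits from a larger weight. The total cost is proportional to $a_i^2/w+b_i^2/(1-w)$, which is least at $w=a_i/(a_i+b_i)$.

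The two outputs of BTLRR thus respond very differently. A dictionary error of size $t$ changes the recovered tensor by $O(t^2)$, while its direction can change the representation by an amount of order one.

## 4. Consequences for subspace clustering

Put $\mathcal Z_0=\mathcal X_0^\dagger*\mathcal X_0$, so that $\|\mathcal Z_0\|_F^2=r$. Suppose that the clusters are independent, meaning that their ranks add up to $r$ in every Fourier slice. The row space is then the direct sum of the row spaces of the clusters, so $\mathcal Z_0$ is block-diagonal [6, 20]. The distance from a representation to a multiple of $\mathcal Z_0$ therefore bounds its part outside the diagonal blocks.

### 4.1. Surplus samples

**Corollary 4.1.** *Let $\mathcal X_0,\Omega,\lambda$ be as in Theorem 3.3. Assume that $r<n_2$ and that each slice of $\mathcal X_0$ has distinct nonzero singular values. Let $\mathcal A_t$ be the rank-$r$ truncated tensor SVD of $\mathcal X_0+t\mathcal G$, where $\mathcal G$ has i.i.d. $\mathcal N(0,1)$ entries. Then $\mathcal Z_t$ converges almost surely to a tensor $\mathcal Z_{\lim}$, and*

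$$\mathbb E\|\mathcal Z_{\lim}-w\mathcal Z_0\|_F^2\le\frac4{n_2-r}\,\|w\mathcal Z_0\|_F^2,\qquad w=\frac{\sqrt{n_2-r}}{\sqrt{n_1-r}+\sqrt{n_2-r}}.$$

The proof is in Appendix D. The bound depends only on the number $n_2-r$ of surplus samples. It identifies a mechanism by which the bilateral model produces nearly block-diagonal affinities despite the nonuniqueness found in [18].

The next theorem, proved in Appendix E, treats errors of finite size and arbitrary spectra.

**Theorem 4.2.** *Under the assumptions of Theorem 3.1, let $\mathcal A-\mathcal X_0$ be $(a,b,\eta)$-balanced at $\mathcal X_0$, with $a,b>0$ and $\eta\le1/4$. Suppose that*

$$\xi:=\frac{2\Gamma\sqrt{n_1n_2}\,\delta^2}{\min(a,b)}\le\frac1{4\sqrt r}.$$

*Then every minimizer of (1.3) satisfies*

$$\Big\|\hat{\mathcal Z}-\frac a{a+b}\,\mathcal Z_0\Big\|_F\le c\,\kappa(\mathcal A)^2(\eta+\xi)\,\|\mathcal Z_0\|_F.$$

For an error of fixed shape, $\xi$ is proportional to its size. For the dictionaries in Corollary 4.1 with $r<\min(n_1,n_2)$, the value of $\eta$ is given by (2.3) up to $O(t)$.

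### 4.2. Insufficient samples

Suppose that the subspaces are independent and that each contains fewer generic samples than its dimension. Then $r=n_2<n_1$, and every $a_i$ is zero. For $\Omega=\emptyset$ we have $\gamma_0=1$, so Theorem 3.3(ii) gives $\mathcal Z_t\to0$ whenever the singular values are distinct and all $b_i$ are positive.

A small representation could still be useful after rescaling. The following theorem gives conditions under which it is exactly zero.

**Theorem 4.3.** *Let $n_2<n_1$ and $\mathcal A\in\mathbb M_{n_2}$, and write $\sigma=\sigma(\mathcal A)$ and $\kappa=\kappa(\mathcal A)$. Let $\mathcal X$ be any tensor such that $\mathcal X-\mathcal A$ is $(0,b,\eta)$-balanced at $\mathcal A$, with $b>0$. If*

$$\eta\le\frac1{12\kappa^2},\qquad b\ge18\kappa^2\eta\,\|\mathcal A\|,\qquad \lambda>\frac1\sigma,$$

*then the unique minimizer of (1.3) is $(\mathcal Z,\mathcal L,\mathcal E)=(0,\ \mathcal X*\mathcal A^\dagger,\ 0)$.*

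Appendix F contains the proof.

*Remark 4.4.* Take the perfect dictionary $\mathcal A=\mathcal X_0$ and the data $\mathcal X=\mathcal X_0+t\mathcal G$. By (2.3), the first two conditions hold with probability at least $1-e^{-u}$ if

$$n_1\ge c\kappa^4(n_2+\log n_3+u),\qquad \frac{t\sqrt{n_1n_3}}{\|\mathcal X_0\|}\ge c\kappa^2\sqrt{\frac{n_2+\log n_3+u}{n_1}}.$$

For tall data, a small noise-to-signal ratio is therefore enough to erase the affinity. The synthetic clustering experiments in [7] lie outside this regime, so the theorem does not contradict them.

## 5. Conclusion

We determined how the error of the dictionary selects among the solutions of BTLRR. The bilateral model reduces this error to second order in the recovered tensor. Its affinity is governed by the ratio of the row-space error to the column-space error. Isotropic errors make the affinity nearly block-diagonal when there are many surplus samples, whereas insufficient sampling can make it vanish.

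The results assume a dictionary of the correct rank and concern exact minimizers. The selection acts at order $t^2$ in the objective, so a solver that stops early need not exhibit it. We have not proved that the error of a particular denoiser, such as TRPCA, is balanced.

## Appendix A. Proof of Lemma 2.3

The argument follows the one used for $\ell_1$ row sampling in [5]. We use the contraction principle [10, Theorem 4.12]. For independent signs $\epsilon_i$, 1-Lipschitz maps $\phi_i$ with $\phi_i(0)=0$, a convex increasing $F$, and $h$ ranging over a bounded set, it states that

$$\mathbb EF\Big(\tfrac12\sup_h\Big|\sum_i\epsilon_i\phi_i(h_i)\Big|\Big)\le\mathbb EF\Big(\sup_h\Big|\sum_i\epsilon_ih_i\Big|\Big).$$

*Proof.* Index the entries by $i\le N$, and let $\chi_i$ be the indicator of $i\in\Omega$. The diagonal entries of $P_{\mathbb T}$ are at most $\theta=2\mu r/\min(n_1,n_2)$. Let $\Psi$ be the supremum of $\big|\sum_i(\chi_i-p)|\mathcal H_i|\big|$ over $\mathcal H\in\mathbb T(\mathcal A)$ with $\|\mathcal H\|_1\le1$. For such $\mathcal H$, we have $|\langle\epsilon,\mathcal H\rangle|\le\|P_{\mathbb T}\epsilon\|_\infty$.

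Symmetrize with an independent copy $\chi'$ and apply contraction to $\phi_i(x)=|\chi_i-\chi_i'||x|$. For $s>0$, this gives

$$\mathbb Ee^{s\Psi}\le\mathbb Ee^{2s\|P_{\mathbb T}\epsilon\|_\infty}\le2Ne^{2s^2\theta}.$$

Hence $\mathbb P(\Psi>x)\le2Ne^{-x^2/(8\theta)}$. Since $\gamma\ge1-2p-2\Psi$, the choice $x=(1-2p)/4$ proves the lemma. ∎

## Appendix B. Proof of Theorem 3.1

Write $\mathbb T=\mathbb T(\mathcal A)$, $\Delta=\hat{\mathcal X}-\mathcal X_0$, and $g=5/\gamma\ge5$. We begin with an inequality that holds on every set of entries.

**Lemma B.1.** *For every set $J$ of entries and every $\mathcal H\in\mathbb T$, we have $\|\Delta_J\|_1\le g\|\Delta_J-\mathcal H\|_1$.*

*Proof.* Problem (1.3) has a finite convex objective and affine constraints. Hence there is a multiplier $\Lambda\in\lambda\,\partial\|\hat{\mathcal E}\|_1$ with $\|\mathcal A^\top*\Lambda\|\le1$ and $\|\Lambda*\mathcal A^\top\|\le1$. Both $\Pi_1*\Lambda$ and $\Lambda*\Pi_2$ then have spectral norm at most $1/\sigma$. Since $P_{\mathbb T}\Lambda=\Pi_1*\Lambda+(\mathcal I-\Pi_1)*\Lambda*\Pi_2$, (2.1) gives

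$$\|P_{\mathbb T}\Lambda\|_\infty\le2/\sigma\le\lambda\gamma/2.$$

Put $\mathcal M=\Delta_J-\mathcal H$. Outside $\Omega$ we have $\hat{\mathcal E}=-\Delta$, and $\|\Lambda\|_\infty\le\lambda$. Therefore

$$\gamma\|\mathcal H\|_1-\|\mathcal M\|_1\le\|\Delta_{J\setminus\Omega}\|_1-\|\Delta_{J\cap\Omega}\|_1\le-\frac{\langle\Lambda,\Delta_J\rangle}\lambda\le\frac\gamma2\|\mathcal H\|_1+\|\mathcal M\|_1.$$

Thus $\|\mathcal H\|_1\le4\|\mathcal M\|_1/\gamma$, and the triangle inequality finishes the proof. ∎

*Proof of Theorem 3.1.* Let $\mathcal R=(\mathcal I-\Pi_1)*\mathcal X_0*(\mathcal I-\Pi_2)$ and $\rho=\|\mathcal R\|_\diamond$. Since $\hat{\mathcal X}\in\mathbb T$,

$$\Delta=\Pi_1*\Delta+\Delta*\Pi_2-\Pi_1*\Delta*\Pi_2-\mathcal R. \tag{B.1}$$

Tubes multiply by circular convolution, for which the $\ell_1$ norm is submultiplicative. Each tube of $\Pi_l$ has $\ell_1$ norm at most $\nu/n_l$. We use these two facts in the first three steps.

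1. *The whole tensor.* Apply Lemma B.1 to all entries, with $\mathcal H=\Delta+\mathcal R$. This gives $\|\Delta\|_1\le gn_1n_2\rho$.

2. *One lateral or horizontal slice.* Let $J$ be the $j$th lateral slice, and take $\mathcal H=\Pi_1*\Delta_J\in\mathbb T$. By (B.1), $\Delta_J-\mathcal H$ is the restriction to $J$ of $(\mathcal I-\Pi_1)*\Delta*\Pi_2-\mathcal R$. Hence

$$\|\Delta(:,j,:)\|_1\le g\Big((1+\nu)\frac\nu{n_2}\|\Delta\|_1+n_1\rho\Big)\le3g^2\nu^2n_1\rho.$$

By symmetry, $\|\Delta(i,:,:)\|_1\le3g^2\nu^2n_2\rho$.

3. *One tube.* Inserting these bounds into (B.1) yields

$$\|\Delta\|_\diamond\le(6g^2\nu^3+g\nu^2+1)\rho\le175\,\gamma^{-2}\nu^3\rho. \tag{B.2}$$

4. *The size of $\mathcal R$.* In one Fourier slice, let $A=USV^*$ and $D=A-X_0$. Since $\|D\|\le\sigma/2$, the matrix $M=U^*X_0V$ satisfies $\|M^{-1}\|\le2/\sigma$. Since $X_0$ has rank $r$, we have $X_0=X_0VM^{-1}U^*X_0$. Consequently,

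$$R=(I-UU^*)DV\,M^{-1}\,U^*D(I-VV^*). \tag{B.3}$$

The rows of $U$ have norm at most $\sqrt{\nu/n_1}$. Each row of $(I-UU^*)D$ therefore has norm at most

$$\sqrt{n_2}\,\delta+\sqrt{\nu/n_1}\,\|D\|\le2\sqrt{\nu n_2}\,\delta.$$

Similarly, each column of $D(I-VV^*)$ has norm at most $2\sqrt{\nu n_1}\,\delta$. Thus $|R_{ij}|\le8\nu\sqrt{n_1n_2}\,\delta^2/\sigma$, and (2.1) gives $\rho\le8\nu\sqrt N\delta^2/\sigma$. Combining this with (B.2) proves the theorem. ∎

## Appendix C. Proof of Theorem 3.3

By (3.1), $q$ is jointly convex and lower semicontinuous, and it is homogeneous of degree two in $M$. Whenever $q(H,M)$ is finite, $\|M\|_F^2\le\|H\|\,q(H,M)$. Shifting the variable in (3.1) gives, for every $\Theta$,

$$q(H,M)=2\langle\Theta,M\rangle-\langle\Theta,H\Theta\rangle+q(H,M-H\Theta). \tag{C.1}$$

We first reduce (1.3) to a problem for $r\times r$ matrices.

**Lemma C.1.** *Let $\mathcal A\in\mathbb M_r$, and let $Z,L,Y$ be corresponding Fourier slices of $\hat{\mathcal Z},\hat{\mathcal L},\hat{\mathcal X}$. Let $U,V$ be any orthonormal bases of the ranges of $A,A^*$, and put*

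$$S=U^*AV,\qquad P=S^{-1}U^*(Y-A)(I-VV^*),\qquad Q=(I-UU^*)(Y-A)VS^{-1}.$$

*Then $Z=V(Z'V^*+P)$ and $L=(UL'+Q)U^*$, where $(Z',L')$ minimizes*

$$e(Z',L')=\|[Z',P]\|_*+\|[L';Q]\|_*-\operatorname{Re}\operatorname{tr}(Z'+L')\quad\text{s.t.}\quad SZ'+L'S=U^*YV. \tag{C.2}$$

*Moreover, for any $Z',L'$ and any $H,K\succ0$,*

$$2e(Z',L')\le q(H,Z'-H)+q(K,L'^*-K)+q(H,P)+q(K,Q^*). \tag{C.3}$$

*Equality holds for the possibly singular matrices*

$$H=(Z'Z'^*+PP^*)^{1/2},\qquad K=(L'^*L'+Q^*Q)^{1/2}. \tag{C.4}$$

*Proof.* The pair $(Z,L)$ minimizes $\|Z\|_*+\|L\|_*$ subject to $AZ+LA=Y$. Otherwise we could substitute a better pair in this slice and its conjugate in the conjugate slice. In a self-conjugate slice we would substitute its real part.

Replacing $Z$ by $VV^*Z$ preserves feasibility, and it strictly lowers $\operatorname{tr}(Z^*Z)^{1/2}$ unless $Z=VV^*Z$. Hence $Z=VV^*Z$, and likewise $L=LUU^*$. Comparing blocks in $AZ+LA=Y$ gives the stated form and constraint. On the feasible set, $\operatorname{tr}(Z'+L')=\operatorname{tr}(S^{-1}U^*YV)$ is constant. This proves (C.2).

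For $M=[Z',P]$ and $H\succ0$, expansion gives

$$q(H,Z'-H)+q(H,P)=\operatorname{tr}(H^\dagger MM^*)+\operatorname{tr}H-2\operatorname{Re}\operatorname{tr}Z'.$$

The first two terms on the right sum to at least $2\|M\|_*$. The expansion also holds for $H=(MM^*)^{1/2}$, and then they sum to exactly $2\|M\|_*$. The same argument applies to $[L'^*,Q^*]$. ∎

**Lemma C.2.** *Let $S$ be diagonal and positive definite. A matrix $M$ equals $SH+KS$ for some Hermitian $H,K$ if and only if $\operatorname{sk}(M)=0$.*

*Proof.* A matrix $\Xi$ is orthogonal to all such sums exactly when $S\Xi$ and $\Xi S$ are skew-Hermitian. In that case $S^2\Xi=-S\Xi^*S=\Xi S^2$. Hence $\Xi$ commutes with $S$, and so it is skew-Hermitian. Conversely, every skew-Hermitian $\Xi$ that commutes with $S$ has this property. ∎

*Proof of Theorem 3.3.* By continuity, Theorem 3.1 applies for small $t$ with bounded $\Gamma$. Fix a slice $X_0=USV^*$. The recovered slice is then $Y_t=X_0+O(t^2)$.

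1. *Coordinates.* Let $\Pi_t=A_tA_t^\dagger$ and $U_t=\Pi_tU(U^*\Pi_tU)^{-1/2}$. Since $(I-\Pi_t)U=O(t)$, we have $U_t\to U$ and $U_t^*U=I+O(t^2)$. Define $V_t$ in the same way. In these bases, the data of Lemma C.1 are

$$\begin{aligned}S_t&=S+tC+o(t),& U_t^*Y_tV_t&=S+O(t^2),\\ P_t&=-tS^{-1}B_1+o(t),& Q_t&=-tB_2S^{-1}+o(t).\end{aligned} \tag{C.5}$$

Let $e_t$ be the minimum in (C.2). For $W\in\mathbb W$, put

$$M_W=-CW-(I-W)C,\qquad \Xi_W=S^{-1}\operatorname{sk}(M_W).$$

The matrix $\Xi_W$ is skew-Hermitian and commutes with $S$. The last term of (3.2) is $\|\Xi_W\|_F^2$.

2. *Upper bound.* Fix $W\in\mathbb W$ with $0\prec W\prec I$, and write $\Xi=\Xi_W$. We have

$$SW\Xi+\Xi(I-W)S=S\Xi+S(W\Xi-\Xi W),$$

and the last term is Hermitian. Thus this matrix and $M_W$ have the same image under $\operatorname{sk}$. By Lemma C.2, there are Hermitian $H_1,K_1$ with

$$S(H_1+W\Xi)+(K_1+\Xi(I-W))S=M_W.$$

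Set $H=W+tH_1$, $K=I-W+tK_1$, and $L'=K+t\Xi(I-W)$. Define $Z'$ by the constraint in (C.2). Then (C.5) gives $Z'=H+tW\Xi+o(t)$. The first two terms in (C.3) therefore sum to

$$t^2\langle\Xi,W\Xi\rangle+t^2\langle\Xi,(I-W)\Xi\rangle+o(t^2)=t^2\|\Xi\|_F^2+o(t^2).$$

Hence $\limsup2e_t/t^2\le\Phi(W)$. For general $W\in\mathbb W$, apply this to $(1-s)W+sI/2$, use convexity, and let $s\downarrow0$. We obtain

$$\limsup_{t\downarrow0}\ 2e_t/t^2\le\min_{\mathbb W}\Phi<\infty. \tag{C.6}$$

3. *Limit points.* Now let $(Z',L')$ come from the minimizer at $t$, and define $H,K$ by (C.4). All these matrices are bounded, because

$$\|Z_t\|_*+\|L_t\|_*=e_t+\operatorname{Re}\operatorname{tr}(S_t^{-1}U_t^*Y_tV_t)=O(1).$$

Equality in (C.3), together with (C.6), gives $Z'-H=O(t)$ and $L'-K=O(t)$.

Consider a subsequence along which $(Z_t,L_t)$ converges. Then $Z',H\to W\succeq0$ and $L',K\to K_0\succeq0$, where $SW+K_0S=S$. Adding the adjoint equation gives

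$$S(W+K_0-I)+(W+K_0-I)S=0.$$

Thus $K_0=I-W$, and then $SW=WS$. So $W\in\mathbb W$, and the limit has the form (1.2).

4. *Lower bound.* Put $\Xi=\Xi_W$ for this limit $W$. By (C.5), the constraint reads $SZ'+L'S=S+tM_W+o(t)$. Since $\Xi$ is skew-Hermitian and commutes with $S$,

$$\langle\Xi,Z'-H+L'-K\rangle=\langle\Xi,Z'+L'\rangle=\langle S^{-1}\Xi,SZ'+L'S\rangle=t\|\Xi\|_F^2+o(t).$$

Use the test matrices $t\Xi$ and $t\Xi^*$ in (3.1). Since $H+K\to I$,

$$\begin{aligned}q(H,Z'-H)+q(K,L'^*-K)&\ge2t\langle\Xi,Z'+L'\rangle-t^2\langle\Xi,(H+K)\Xi\rangle\\&=t^2\|\Xi\|_F^2+o(t^2).\end{aligned}$$

For the other two terms in (C.3), use (C.5) and lower semicontinuity. This gives $\liminf2e_t/t^2\ge\Phi(W)$ along the subsequence. Comparison with (C.6) proves (i).

5. *Proof of* (ii). Here $\mathbb W$ consists of the matrices $\operatorname{diag}(w_i)$ with $w_i\in[0,1]$. The diagonal of $CW+(I-W)C$ equals that of $C$, so the last term of (3.2) is constant. The remaining terms are

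$$\sum_iS_{ii}^{-2}\Big(\frac{a_i^2}{w_i}+\frac{b_i^2}{1-w_i}\Big),$$

with $0/0=0$. The $i$th summand has the unique minimizer $w_i=a_i/(a_i+b_i)$.

6. *Proof of* (iii). In each slice, let $W^\star\in\mathbb W$ correspond to the given solution. Choose $J_1\in\mathbb C^{n_2\times r}$ and $J_2\in\mathbb C^{n_1\times r}$ with orthonormal columns such that $V^*J_1=0$ and $U^*J_2=0$. Put

$$D=UW^\star J_1^*+J_2(I-W^\star)V^*.$$

We make conjugate choices in conjugate slices and real choices in self-conjugate ones, so that $\mathcal D$ is real. For small $t$,

$$\mathcal A_t=(\mathcal I+t\mathcal D*\mathcal X_0^\dagger)*\mathcal X_0*(\mathcal I+t\mathcal X_0^\dagger*\mathcal D)=\mathcal X_0+t\mathcal D+O(t^2)$$

belongs to $\mathbb M_r$. Here $C=0$. Applying (C.1) with $\Theta=S^{-1}J_1^*$ and $\Theta=S^{-1}J_2^*$ gives

$$\Phi(W)=\operatorname{tr}S^{-2}+q\big(W,(W^\star-W)S^{-1}J_1^*\big)+q\big(I-W,(W-W^\star)S^{-1}J_2^*\big).$$

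Hence $W^\star$ is the unique minimizer, and (i) applies. ∎

## Appendix D. Proof of Corollary 4.1

*Proof.* In each slice, truncation is the nearest-point projection onto the manifold of rank-$r$ matrices. Its derivative at a point of the manifold is the tangent projector. Thus $\mathcal D=P_{\mathbb T(\mathcal X_0)}\mathcal G$, which has the same blocks as $\mathcal G$. Almost surely all $a_i$ are positive, so Theorem 3.3(ii) gives convergence.

Put $m=n_2-r$ and $l=n_1-r$. Fix a slice and an index $i$, and let $\alpha=a_i/\sqrt{n_3}$ and $\beta=b_i/\sqrt{n_3}$. The slice of $\mathcal G/\sqrt{n_3}$ has i.i.d. standard real or complex Gaussian entries. Hence $\alpha^2$ has mean $m$ and variance at most $2m$, and

$$\mathbb E(\alpha-\sqrt m)^2\le\mathbb E(\alpha^2-m)^2/m\le2.$$

Likewise $\mathbb E(\beta-\sqrt l)^2\le2$, which is trivial if $l=0$. The weight $w_i=\alpha/(\alpha+\beta)$ satisfies

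$$(\sqrt m+\sqrt l)(w_i-w)=(1-w_i)(\alpha-\sqrt m)-w_i(\beta-\sqrt l).$$

By the Cauchy–Schwarz inequality, $\mathbb E(w_i-w)^2\le4/(\sqrt m+\sqrt l)^2=4w^2/m$. Summing over $i$ and averaging over the slices gives the result. ∎

## Appendix E. Proof of Theorem 4.2

*Proof.* Fix a slice. Let $A=USV^*$ be the skinny SVD, let $D=A-X_0$, and let $Y$ be the recovered slice. Write

$$w=\frac a{a+b},\qquad \varepsilon=\frac{a+b}\sigma,\qquad \eta'=\eta+\xi\le\frac12,\qquad \zeta=\Gamma\sqrt{n_1n_2}\,\delta^2.$$

1. *Moving the hypothesis to $A$.* Theorem 3.1 gives $\|Y-X_0\|\le\zeta$. The definition of $\Gamma$ gives $\zeta\ge1400\|D\|^2/\sigma$. The column projectors of $A$ and $X_0$ have equal rank, so their difference has norm

$$\|(I-X_0X_0^\dagger)DA^\dagger\|\le\|D\|/\sigma.$$

The same bound holds for the row projectors.

Regard the blocks as $n_1\times n_2$ matrices by multiplying back by the bases. The blocks of $A-Y$ relative to $A$ then differ from those of $D$ relative to $X_0$ by at most $\zeta+2\|D\|^2/\sigma\le\xi\min(a,b)$. By Weyl's inequality, $Y-A$ is $(a,b,\eta')$-balanced at $A$.

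Also $a,b\le2\|D\|$. It follows that $\|D\|/\sigma\le\xi/1400$ and $\varepsilon\le\xi/350$. In particular, $\sqrt r\,\varepsilon\le1/10$.

2. *A competitor.* Use Lemma C.1, and put

$$C=U^*(Y-A)V,\qquad F_1=PP^*/w^2,\qquad F_2=Q^*Q/(1-w)^2.$$

Step 1 gives

$$\frac{\varepsilon^2}{4\kappa^2}I\preceq F_1,F_2\preceq\frac94\varepsilon^2I,\qquad \|F_1-F_2\|\le4\eta'\varepsilon^2,\qquad \|C\|_F\le\sqrt r\,\eta'\varepsilon\sigma.$$

The pair $\big(w(I+S^{-1}C),\ (1-w)(I+CS^{-1})\big)$ is feasible in (C.2). Apply (C.3) to it with $H=wI$ and $K=(1-w)I$. The minimum $e$ then satisfies

$$2e\le r\eta'^2\varepsilon^2+w\operatorname{tr}F_1+(1-w)\operatorname{tr}F_2\le\tfrac52r\varepsilon^2. \tag{E.1}$$

3. *The constraint.* For the minimizer $(Z',L')$, define $H,K$ by (C.4), and put

$$x^2=\|Z'-H\|_F^2+\|L'-K\|_F^2,\qquad y=\|H-wI\|_F,\qquad h=\|H+K\|.$$

Equality in (C.3) gives $x^2\le2he\le\frac52hr\varepsilon^2$. Let $M=C-S(Z'-H)-(L'-K)S$. Adding the constraint to its adjoint yields

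$$S(H+K-I)+(H+K-I)S=M+M^*.$$

Dividing the $(i,j)$ entry by $S_{ii}+S_{jj}$, we get

$$\|H+K-I\|_F\le\sqrt r\,\eta'\varepsilon+3x. \tag{E.2}$$

Thus $h\le1.05+0.48\sqrt h$, and so $h\le2$.

4. *Quadratic growth.* Identity (C.1) with $\Theta=P/w$ gives

$$\begin{aligned}q(H,P)&=w\operatorname{tr}F_1-\langle F_1,H-wI\rangle+q\big(H,(wI-H)P/w\big)\\&\ge w\operatorname{tr}F_1-\langle F_1,H-wI\rangle+\frac{\varepsilon^2y^2}{8\kappa^2}.\end{aligned}$$

Similarly, $q(K,Q^*)\ge(1-w)\operatorname{tr}F_2-\langle F_2,K-(1-w)I\rangle$. Insert both bounds into the equality case of (C.3), and use (E.1) and (E.2):

$$\begin{aligned}\frac{x^2}2+\frac{\varepsilon^2y^2}{8\kappa^2}&\le r\eta'^2\varepsilon^2+\langle F_1-F_2,H-wI\rangle+\langle F_2,H+K-I\rangle\\&\le r\eta'^2\varepsilon^2+4\sqrt r\,\eta'\varepsilon^2y+\tfrac94\sqrt r\,\varepsilon^2\big(\sqrt r\,\eta'\varepsilon+3x\big).\end{aligned}$$

Young's inequality absorbs the terms that are linear in $x$ and $y$. It gives $y\le c\sqrt r(\kappa^2\eta'+\kappa\varepsilon)$. Since $x\le\sqrt{5r}\,\varepsilon$ and $\|P\|_F\le\frac32\sqrt r\,\varepsilon$,

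$$\|Z-wX_0^\dagger X_0\|_F\le x+y+\|P\|_F+\sqrt{2r}\,\|D\|/\sigma\le c\kappa^2(\eta+\xi)\sqrt r.$$

Averaging the squares over the slices proves the theorem. ∎

## Appendix F. Proof of Theorem 4.3

We use the following consequence of Li's perturbation bound [14]; see also [15] for background on the polar decomposition. If $M$ and $M_0$ have full column rank, then their polar factors $\Theta=M(M^*M)^{-1/2}$ and $\Theta_0=M_0(M_0^*M_0)^{-1/2}$ satisfy

$$\|\Theta-\Theta_0\|\le3\|M-M_0\|/\sigma_{\min}(M_0). \tag{F.1}$$

*Proof.* Fix a slice $A=USV^*$, where $V$ is now unitary, and put $\rho=b/\|\mathcal A\|$. Let $O$ be the polar factor of $(I-UU^*)(X-A)V$, so that $U^*O=0$. Define

$$M=XVS^{-1},\qquad M_0=U+bOS^{-1}.$$

Balancedness implies that $M$ has full column rank and that $\|M-M_0\|\le2\eta b/\sigma=2\eta\kappa\rho$. Moreover, $M_0^*M_0=I+b^2S^{-2}\succeq(1+\rho^2)I$. The matrix $U^*\Theta_0=(I+b^2S^{-2})^{-1/2}$ commutes with $S$. Hence (F.1) gives

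$$\|SU^*\Theta S^{-1}\|\le\vartheta:=\frac{1+z\rho}{\sqrt{1+\rho^2}},\qquad z=6\kappa^2\eta.$$

By assumption, $z\le1/2$ and $z\le\rho/3$. Therefore $(1+z\rho)^2\le1+\frac{11}{12}\rho^2$, and $\vartheta<1$.

Let $\Lambda$ be the tensor with slices $\Theta S^{-1}V^*$. It is real if the SVDs are chosen with conjugate symmetry. The slices of $\mathcal A^\top*\Lambda$ are $VSU^*\Theta S^{-1}V^*$, and those of $\Lambda*\mathcal A^\top$ are $\Theta U^*$. Thus

$$\|\mathcal A^\top*\Lambda\|\le\vartheta,\qquad \|\Lambda*\mathcal A^\top\|=1,\qquad \|\Lambda\|_\infty\le1/\sigma.$$

In each slice, $\langle\Theta S^{-1}V^*,X\rangle=\langle\Theta,M\rangle=\|XA^\dagger\|_*$. Every feasible triple therefore satisfies

$$\|\mathcal X*\mathcal A^\dagger\|_*=\langle\Lambda,\mathcal X\rangle\le\vartheta\|\mathcal Z\|_*+\|\mathcal L\|_*+\sigma^{-1}\|\mathcal E\|_1.$$

The triple $(0,\mathcal X*\mathcal A^\dagger,0)$ is feasible because $\mathcal A^\dagger*\mathcal A=\mathcal I$. Since $\vartheta<1$ and $1/\sigma<\lambda$, it is optimal, and every minimizer has $\mathcal Z=0$ and $\mathcal E=0$. Finally, Lemma C.1 gives $\mathcal L=\mathcal L*\mathcal A*\mathcal A^\dagger=\mathcal X*\mathcal A^\dagger$. ∎

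## References

[1] A. Argyriou, T. Evgeniou, and M. Pontil, *Convex multi-task feature learning*, Mach. Learn., 73 (2008), pp. 243–272.

[2] H. Attouch, *Viscosity solutions of minimization problems*, SIAM J. Optim., 6 (1996), pp. 769–806.

[3] V. Charisopoulos, Y. Chen, D. Davis, M. Díaz, L. Ding, and D. Drusvyatskiy, *Low-rank matrix recovery with composite optimization: Good conditioning and rapid convergence*, Found. Comput. Math., 21 (2021), pp. 1505–1593.

[4] A. Cohen, W. Dahmen, and R. DeVore, *Compressed sensing and best k-term approximation*, J. Amer. Math. Soc., 22 (2009), pp. 211–231.

[5] M. B. Cohen and R. Peng, *$\ell_p$ row sampling by Lewis weights*, in Proceedings of STOC, 2015, pp. 183–192.

[6] J. P. Costeira and T. Kanade, *A multibody factorization method for independently moving objects*, Int. J. Comput. Vis., 29 (1998), pp. 159–179.

[7] M. Ding, X.-L. Zhao, J.-H. Yang, Z. Zhou, and M. K. Ng, *Bilateral tensor low-rank representation for insufficient observed samples in multidimensional image clustering and recovery*, SIAM J. Imaging Sci., 18 (2025), pp. 20–59.

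[8] P. Gong, L. Lai, and J. Ma, *Certifying Optimality in Nonconvex Robust PCA*, preprint, arXiv:2601.21333, 2026.

[9] M. E. Kilmer and C. D. Martin, *Factorization strategies for third-order tensors*, Linear Algebra Appl., 435 (2011), pp. 641–658.

[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[11] G. Liu and P. Li, *Recovery of coherent data via low-rank dictionary pursuit*, in Advances in Neural Information Processing Systems, 2014, pp. 1206–1214.

[12] G. Liu and S. Yan, *Latent low-rank representation for subspace segmentation and feature extraction*, in Proceedings of ICCV, 2011, pp. 1615–1622.

[13] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan, *Tensor robust principal component analysis with a new tensor nuclear norm*, IEEE Trans. Pattern Anal. Mach. Intell., 42 (2020), pp. 925–938.

[14] R.-C. Li, *New perturbation bounds for the unitary polar factor*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 327–332.

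[15] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia, 2008.

[16] E. Vaknin Laufer and B. Nadler, *RGNMR: A Gauss–Newton method for robust matrix completion with theoretical guarantees*, in Advances in Neural Information Processing Systems, 2025; arXiv:2505.12919.

[17] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, in Compressed Sensing, Cambridge University Press, Cambridge, 2012, pp. 210–268.

[18] H. Zhang, Z. Lin, and C. Zhang, *A counterexample for the validity of using nuclear norm as a convex surrogate of rank*, in Proceedings of ECML PKDD, 2013, pp. 226–241.

[19] H. Zhang, Z. Lin, C. Zhang, and J. Gao, *Robust latent low rank representation for subspace clustering*, Neurocomputing, 145 (2014), pp. 369–373.

[20] P. Zhou, C. Lu, J. Feng, Z. Lin, and S. Yan, *Tensor low-rank representation for data recovery and clustering*, IEEE Trans. Pattern Anal. Mach. Intell., 43 (2021), pp. 1718–1732.

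[21] P. Zilber and B. Nadler, *GNMR: A provable one-line algorithm for low rank matrix recovery*, SIAM J. Math. Data Sci., 4 (2022), pp. 909–934.
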